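# Tail Exponent Estimation Under Gaussian Long Memory: A Corrected Density Quantile Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Log density-quantile regression gives an asymptotically normal estimator of Parzen's tail exponent when the data are independent and the slowly varying factor has a finite cosine expansion. We extend this theory to increasing transformations of a stationary Gaussian process. The spectrum is assumed bounded away from zero and the correlations are $O(h^{-D})$, where $D>0$ may be arbitrarily small. In the finite cosine model, a corrected regression remains $\sqrt n$-consistent and asymptotically normal. We then consider heavy tails whose slowly varying factor is known only to approach a constant at rate $u^\beta$, and assume that the correlations have square summable increments. With $s=\beta/(2\beta+1)$, the minimax rate is $n^{-s}(\log n)^\kappa$, where $\kappa=0$ for $D\ge2s$, $\kappa=1$ for $s\le D<2s$, and $\kappa=3$ for $D<s$. The estimator attaining this rate uses $\beta$ and $D$. When undersmoothed, it has a normal limit whose variance does not involve the correlations.

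**Keywords.** Cornish–Fisher expansion, Density quantile, Long memory, Minimax rate, Tail exponent.

## 1 Introduction

Records of river flows, network traffic and asset prices often show heavy tails together with slowly decaying correlations. The second feature complicates the measurement of the first, because it moves all of the order statistics at once.

The standard tail index estimators are those of Hill (1975) and Pickands (1975). For independent data, the best attainable rates were found by Hall and Welsh (1984) and Drees (1998), and Drees (2000) gives limit theory under mixing. Kulik and Soulier (2011) show that long memory in a volatility factor leaves the Hill estimator unaffected when the heavy tail comes from an independent multiplier. Beran and Schell (2012) treat linear long memory processes. We know of no minimax theory for the case in which the heavy-tailed variable is itself a function of a long memory Gaussian process.

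A different approach starts from the density-quantile function of Parzen (1979). Holan and McElroy (2007, 2010) regress its estimated logarithm on $\log u$ and finitely many cosines over a fixed range of percentiles. Their main theorem is that the coefficient of $\log u$ is $\sqrt n$-consistent and asymptotically normal. AL-Najafi and Viharos (2020) extend it to weighted least squares. These results concern independent data and do not account for truncation of the cosine series. Holan and McElroy (2007) single out strong dependence as the case that their method excludes.

This paper removes both restrictions for transformed Gaussian processes, under the conditions of Section 4. In the finite cosine model, a modified regression retains $\sqrt n$ normality for every polynomial decay of the correlations. For heavy tails with a nonparametric slowly varying factor, we determine the minimax rate. Long memory costs a factor of $1$, $\log n$ or $\log^3 n$, and never a power of $n$.

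Several ingredients are known. Expansions of the empirical process under long memory are due to Dehling and Taqqu (1989) and Ho and Hsing (1996). Beran and Ghosh (1991) observed that fitting location and scale removes leading terms of such expansions. Efron (2007) treats correlation as a random distortion of the normal distribution. We invert the distortion in the manner of Cornish and Fisher (1937). The new steps are to fit it within the tail regression, to recover its nonlinear part from the ranks, and to determine the exact cost of its affine part.

Section Two describes the models and Section Three the estimators. The results appear in Section Four and are illustrated in Section Five. Section Six discusses their scope, and the appendix contains the proofs.

## 2 Tail Exponents and Dependence

Let $Q$ be a strictly increasing quantile function, with quantile density $q=Q'$ and density-quantile function $fQ=1/q$. We treat the left tail; the right tail follows by reflection. The *finite model* is

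$$\log fQ(u)=\alpha\log u+\theta_0+2\sum_{l=1}^p\theta_l\cos(2\pi lu),\qquad 0<u\le 1/2, \tag{1}$$

with $p$ fixed. Put $\vartheta=(\alpha,\theta_0,\dots,\theta_p)$, and let $q_\vartheta$ be the quantile density that formula (1) defines on all of $(0,1)$.

The *semiparametric model* is

$$\log fQ(u)=\alpha\log u+\theta_0+\omega(u),\qquad |\omega(u)|\le Mu^\beta\quad\text{for almost every } u\le 1/2. \tag{2}$$

Here $\beta,M>0$ are fixed, $\theta_0$ is arbitrary, and $\alpha\in[\alpha_-,\alpha_+]$ with $1<\alpha_-<\alpha_+$. In both models $Q$ is locally absolutely continuous on $(0,1/2]$ and is unspecified above $1/2$. We write $\gamma=\alpha-1$, the reciprocal of the classical tail index.

The observations are

$$X_t=Q(\Phi(Z_t)),\qquad t=1,\dots,n,$$

where $Z$ is a stationary standard Gaussian process with correlation function $\rho$. As usual, $\Phi$ and $\varphi$ are the normal distribution function and density, and $H_l$ is the monic Hermite polynomial of degree $l$.

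**Examples.** An infinite cosine series with $\sum l^\beta|\theta_l|<\infty$ and $\beta\le2$ satisfies the bound in (2) for some $M$, after a constant is moved into $\theta_0$. Independent sampling is the case $\rho(h)=0$ for $h\ne0$. Fractional Gaussian noise and fractionally integrated noise with memory parameter $d\in(0,1/2)$ have $\rho(h)\asymp h^{-D}$, where $D=1-2d$.

## 3 Tail Exponent Estimators

Fix $D\in(0,1)$ such that $\rho(h)=O(h^{-D})$, and set

$$m=\lfloor1/D\rfloor+1,\qquad L=\log n,\qquad z_{i,n}=\Phi^{-1}\{i/(n+1)\}.$$

We shall show that $Z_{(i)}$ is close to $z_{i,n}+P(z_{i,n})$, where $P$ is a random polynomial of degree at most $m-2$. The estimators treat $P$ as a nuisance parameter.

Given ranks $i_0<\dots<i_J$, the responses are

$$Y_j=\log\{X_{(i_j)}-X_{(i_{j-1})}\},\qquad j=1,\dots,J.$$

Up to known constants, these are logarithms of a histogram estimate of $q$. Minimizers are chosen measurably, and an estimator is set to zero when its formula is undefined.

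### 3.1 A fixed range of percentiles

Let $0<a<b<1/2$. For $j=0,\dots,J$ put $u_j=a+j(b-a)/J$, $i_j=\lceil nu_j\rceil$ and $z_j=\Phi^{-1}(u_j)$. For $x\in\mathbb R^{J+1}$ define

$$F_j(\vartheta,x)=\log\int_{\Phi(x_{j-1})}^{\Phi(x_j)}q_\vartheta(u)\,du .$$

We minimize $|Y-F(\vartheta,z+P(z))|^2$ over $\vartheta$ in a compact set $\Theta$, and over polynomials $P$ of degree at most $m-2$ whose coefficients are bounded by $n^{-D/4}$. The fitted exponent is denoted $\widehat\alpha_F$. This is a discretized regression on (1) with $m-1$ additional parameters.

### 3.2 A correction based on ranks

Only a few parameters can be fitted in the extreme tail without losing the optimal rate. We therefore estimate the nonlinear part of $P$ from the time ordering of the whole sample.

Let $\widehat Z_t=z_{i,n}$ when $X_t$ has rank $i$. Write $\Delta^2x_t=x_{t+1}-2x_t+x_{t-1}$, and put

$$\varsigma^2=\operatorname{Var}(\Delta^2Z_t),\qquad \widehat\varsigma^{\,2}=\frac1n\sum_{t=2}^{n-1}(\Delta^2\widehat Z_t)^2,\qquad m'=\max(m-2,1).$$

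For $\tau\in\mathbb R^{m'}$ define

$$E_l(\tau)=\frac1n\sum_{t=2}^{n-1}H_{l+1}\Big(\sum_{i=1}^{m'}\tau_i\,\Delta^2H_i(\widehat Z_t)\Big),\qquad l=1,\dots,m'.$$

Let $\widehat\tau$ minimize $|E(\tau)|^2$ over the ball of radius $n^{-D/4}$ about $(1/\widehat\varsigma,0,\dots,0)$, and set $\widehat\psi_l=\widehat\tau_l/\widehat\tau_1$. In words, we transform the normal scores until their second differences have Gaussian moments.

### 3.3 A shrinking range of percentiles

Fix $J\ge4$ and choose an integer $i_0=i_0(n)$. Now put

$$i_j=2^ji_0,\qquad z_j=z_{i_j,n},\qquad \zeta_j=z_j+\sum_{l=2}^{m'}\widehat\psi_lH_l(z_j).$$

The regression function is

$$F_j(\alpha,\theta_0,\mu,\sigma)=-\theta_0+\log\int_{\Phi(\mu+\sigma\zeta_{j-1})}^{\Phi(\mu+\sigma\zeta_j)}u^{-\alpha}\,du. \tag{3}$$

With $s=\beta/(2\beta+1)$, the number $k$ of additional fitted parameters and the exponent $\kappa$ are as follows.

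| Memory | $k$ | Additional fitted parameters | $\kappa$ |
|---|---|---|---|
| $D\ge 2s$ | 0 | none ($\mu=0$, $\sigma=1$) | 0 |
| $s\le D<2s$ | 1 | $\mu$ (with $\sigma=1$) | 1 |
| $D<s$ | 2 | $\mu$ and $\sigma$ | 3 |

We minimize $|Y-F|^2$ subject to $\alpha\in[(1+\alpha_-)/2,\alpha_++1]$, $\theta_0\in\mathbb R$ and $|\mu|,|\sigma-1|\le n^{-D/4}$. The fitted exponent is denoted $\widehat\alpha_S$.

**Remark 1** *When $D>1/3$ we have $m'=1$, so $\zeta_j=z_j$ and the rank correction is not needed.*

## 4 Asymptotic Results

The conditions on $\rho$ involve constants $K>0$ and $c\in(0,1)$.

$G_1$ (DECAY). $|\rho(h)|\le Kh^{-D}$ for $h\ge1$.

$G_2$ (NONDEGENERACY). The sequence $\rho(h)-c1_{\{h=0\}}$ is positive semidefinite. When a spectral density exists, this says that it is at least $c/2\pi$.

$G_3$ (INCREMENTS). $\sum_{h\ge1}\{\rho(h+1)-\rho(h)\}^2\le K$.

The processes in Section 2 satisfy all three conditions for suitable $K$ and $c$.

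For a matrix of full column rank write $A^+=(A'A)^{-1}A'$. In the setting of Section 3.1, let $A$ be the Jacobian of $(\vartheta,P)\mapsto F(\vartheta,z+P(z))$ at the true $\vartheta$ and $P=0$. Let $(g_0,\dots,g_J)$ be the first row of $A^+\partial_xF(\vartheta,z)$.

**Theorem 1** *(Finite Model) Assume $G_1$, $G_2$ and (1), with $\vartheta$ interior to $\Theta$. There is $J_0=J_0(\Theta,m,a,b)$ such that, for each fixed $J\ge J_0$, the matrix $A$ has full column rank and*

$$\sqrt n(\widehat\alpha_F-\alpha)\Longrightarrow N(0,V),\qquad V=\sum_{l\ge m}\frac1{l!}\Big\{\sum_{j=0}^Jg_jH_{l-1}(z_j)\Big\}^2\sum_{h\in\mathbb Z}\rho(h)^l\in(0,\infty).$$

For the semiparametric model, let $\mathcal P$ be the set of pairs $(Q,\rho)$ satisfying (2) and $G_1$–$G_3$. Let $\pi_l$ be the monic orthogonal polynomial of degree $l$ for counting measure on $\{1,\dots,J\}$. Define

$$(\mathcal Tx)_j=\frac{2^\gamma x_{j-1}-x_j}{2^\gamma-1},\qquad N_j=2^{-j}B(2^j),$$

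where $B$ is a standard Brownian motion, and set

$$V_k(\alpha)=\Big\{\frac{2^\kappa(k+1)\gamma}{(\log2)^{k+1}|\pi_{k+1}|^2}\Big\}^2\operatorname{Var}\Big\{\sum_{j=1}^J\pi_{k+1}(j)(\mathcal TN)_j\Big\}>0.$$

**Theorem 2** *(Semiparametric Model)*

*(a) If $i_0\asymp n^{2s}$, then $\widehat\alpha_S-\alpha=O_P(n^{-s}L^\kappa)$ uniformly over $\mathcal P$.*

*(b) If $i_0=o(n^{2s})$ and $\log i_0/\log n\to2s$, then for every $(Q,\rho)\in\mathcal P$,*

$$\frac{\sqrt{i_0}}{\log^\kappa(n/i_0)}(\widehat\alpha_S-\alpha)\Longrightarrow N(0,V_k(\alpha)).$$

*(c) Suppose that $D<2s$ and $\varsigma$ is known. Fix $\sigma=\varsigma\widehat\tau_1$ in (3) and fit $(\alpha,\theta_0,\mu)$. Then (a) and (b) hold with $k=\kappa=1$.*

Part (b) gives confidence intervals that require no estimate of a long-run variance. The next theorem shows that the logarithms cannot be improved.

**Theorem 3** *(Lower Bound) There is $\epsilon_0>0$ such that*

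$$\liminf_{n\to\infty}\ \inf_{\widetilde\alpha}\ \sup_{\mathcal P}\ \Pr\{|\widetilde\alpha-\alpha|\ge\epsilon_0n^{-s}L^\kappa\}\ge1/4,$$

*where the infimum is over all functions of $X_1,\dots,X_n$.*

*Suppose instead that $\rho$ is fixed and known, satisfies $G_1$–$G_3$, and has a spectral density bounded below by a positive multiple of $|\lambda|^{D-1}$. Then the same bound holds with $\min(\kappa,1)$ in place of $\kappa$.*

The upper bounds rest on the following description of Gaussian order statistics. Fix $D'$ with $\max(1/m,2D/3)<D'<D$, and put $\delta=n^{-D'/2}$.

**Proposition 1** *Assume $G_1$ and $G_2$. On an enlarged probability space there is a random polynomial $P=P_n$ of degree at most $m-2$, whose coefficient of $z^l$ is $O_P(\delta^{l+1})$, with the following properties.*

*(i) $n^{-1}\sum_{i=1}^n|Z_{(i)}-z_{i,n}-P(z_{i,n})|=O_P(Ln^{-1/2})$.*

*(ii) On the grid of Section 3.1, the vector $\sqrt n\{Z_{(i_j)}-z_j-P(z_j)\}_j$ is asymptotically centered normal with covariances*

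$$\sum_{l\ge1}c_l\,H_{l-1}(z_i)H_{l-1}(z_j)/l!.$$

*Here $c_l=1-(1-c)^l$ for $l<m$, and $c_l=\sum_h\rho(h)^l\ge c$ for $l\ge m$.*

*(iii) On the grid of Section 3.3, if $i_0\to\infty$ and $i_0/n\to0$, then*

$$N^{(n)}_j:=\sqrt{i_0}\Big\{\frac{\Phi(Z_{(i_j)})}{\Phi(z_j+P(z_j))}-1\Big\}\Longrightarrow N_j\qquad\text{jointly in } j.$$

*The coefficient bounds, (i) and (iii) hold along any sequence of correlation functions satisfying $G_1$ and $G_2$.*

## 5 Illustration

Consider an infinite cosine series with $\sum l^2|\theta_l|$ bounded, so that (2) holds with $\beta=2$ and $s=2/5$. In terms of the memory parameter $d=(1-D)/2$, Theorems 2 and 3 give the following minimax rates for model (2). The middle column refers to a long memory correlation function as in Theorem 3.

| Memory | Known correlations | Unknown correlations |
|---|---|---|
| $0<d\le0.1$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $0.1<d\le0.3$ | $n^{-2/5}\log n$ | $n^{-2/5}\log n$ |
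| $0.3<d<0.5$ | $n^{-2/5}\log n$ | $n^{-2/5}\log^3n$ |

For fractional noise with $d=0.45$, the sample mean $\bar Z$ is of order $n^{-0.05}$. If the shift $\mu$ is not fitted, it enters the linearized error of the tail regression through a term of order $\bar Z/\sqrt{\log n}$; see (A.8). The corrected estimator has error of order $n^{-0.4}\log^3n$.

## 6 Discussion

Gaussian long memory distorts the normal quantile plot by a random polynomial. The ranks reveal the nonlinear part of this polynomial almost at the parametric rate. A small shift cannot be detected from the ranks, and neither can a small change of scale when the correlations are unknown. Both must be separated from the tail exponent within the tail itself, which produces the two logarithmic steps.

The Gaussian copula is essential to our arguments, and the estimators use $D$ and, in the semiparametric model, $\beta$. We have established optimal rates in probability but not optimal constants. Theorems 2 and 3 are restricted to $\alpha>1$. The results are asymptotic, and we have not examined finite sample performance.

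## Appendix

Throughout, $C$ denotes a constant that may change between appearances. We use the identity $\mathbb E H_l(U)H_i(U')=1_{\{l=i\}}\,l!\,r^l$ for jointly standard normal $U,U'$ with correlation $r$.

We also use the theorem of Breuer and Major (1983). Let $W$ be stationary Gaussian with correlations in $\ell^m$, and let $f(W_0)$ be centered, square integrable and of Hermite rank at least $m$. Then $n^{-1/2}\sum_{t\le n}f(W_t)$ converges to a centered normal law with variance $\sum_h\operatorname{Cov}\{f(W_0),f(W_h)\}$.

**Proof of Proposition 1.** By $G_2$ we may write $Z_t=W_t+\sqrt c\,\varepsilon_t$, where the $\varepsilon_t$ are independent standard normal variables independent of $W$. The stationary Gaussian process $W$ has variance $\varrho=1-c$, and its covariance function satisfies $\rho_W(h)=\rho(h)$ for $h\ne0$. Given $W$, the $Z_t$ are independent. Put

$$p_t(x)=\Pr(Z_t\le x\mid W),\qquad G(x)=\frac1n\sum_tp_t(x),\qquad \mathcal N(x)=\sum_t1_{\{Z_t\le x\}}.$$

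*Step 1: expansion of $G$.* Mehler's formula gives

$$\frac{G'(x)}{\varphi(x)}=1+\sum_{l\ge1}\eta_l\frac{H_l(x)}{l!},\qquad \eta_l=\frac1n\sum_t\varrho^{l/2}H_l(W_t/\sqrt\varrho).$$

The $\eta_l$ are centered and uncorrelated, with $\mathbb E\eta_l^2\le l!\,n^{-1}\sum_{|h|<n}|\rho_W(h)|^l$. For $l<m$ we have $lD'<1$, and hence $\eta_l=O_P(\delta^l)$.

Let $S(x)$ be the sum of the terms with $l\ge m$. Since $|\rho_W|\le\varrho$ and $mD>1$, a second use of Mehler's formula gives

$$\mathbb ES(x)^2\le\frac1n\sum_h\Big|\frac{\rho_W(h)}\varrho\Big|^m\sum_{l\ge0}\varrho^l\frac{H_l(x)^2}{l!}\le\frac Cn\exp\Big(\frac{\varrho x^2}{1+\varrho}\Big). \tag{A.1}$$

Write $G=G_0+G_1$, where

$$G_0(x)=\Phi(x)-\varphi(x)\sum_{l=1}^{m-1}\eta_l\frac{H_{l-1}(x)}{l!},\qquad G_1(x)=\int_{-\infty}^x\varphi S=-\int_x^\infty\varphi S.$$

Choose $\nu\in(0,1)$ with $2\varrho/(1+\varrho)<1-\nu$. By (A.1), the variable $\Xi=\sqrt n\int|S(x)|e^{-(1-\nu)x^2/4}dx$ has bounded expectation. Simultaneously for all $x$,

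$$|G_1(x)|\le C\,\Xi\, n^{-1/2}e^{-(1+\nu)x^2/4}\le C\,\Xi\, n^{-1/2}\Phi(-|x|)^{1/2+\nu/4}. \tag{A.2}$$

*Step 2: inversion of $G_0$.* Write $\eta_l=\delta^l\bar\eta_l$, and let $G_0^t$ be $G_0$ with $\eta_l$ replaced by $t^l\bar\eta_l$. Taylor's formula gives

$$\frac{G_0^t(z+y)-\Phi(z)}{\varphi(z)}=\sum_{i\ge1}(-1)^{i-1}H_{i-1}(z)\frac{y^i}{i!}-\sum_{l=1}^{m-1}\frac{t^l\bar\eta_l}{l!}\sum_{i\ge0}H_{l-1+i}(z)\frac{(-y)^i}{i!}.$$

Substitute $y=\sum_{l=1}^{m-1}t^lP_l(z)$. The coefficient of $t^l$ is $P_l$ plus an expression involving only $P_1,\dots,P_{l-1}$. We may therefore choose the $P_l$ successively so that the coefficients of $t,\dots,t^{m-1}$ vanish.

By induction, the coefficient of $t^l$ in $y^i$ has degree at most $l-i$ in $z$, and $P_l$ has degree at most $l-1$. The coefficients of $P_l$ are polynomials in the $\bar\eta_i$. Thus $P=\sum_l\delta^lP_l$ is $W$-measurable and has the stated degree and coefficient bounds.

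For $|z|\le2\sqrt L$ and $0\le t\le\delta$, we have $y=O_P(\delta)$ and $\varphi(z+y)/\varphi(z)=O_P(1)$. After the substitution, the $m$th derivative in $t$ of the left side is therefore $O_P(L^C)$. Hence

$$G_0(z+P(z))=\Phi(z)+O_P(\delta^mL^C\varphi(z)).$$

Also $G_0'=\{1+o_P(1)\}\varphi$ uniformly on $|x|\le3\sqrt L$. Consequently, uniformly for $|z|\le2\sqrt L$ and $|x-z-P(z)|\le L^{-1/2}$,

$$G(x)=\Phi(z)+\{1+o_P(1)\}\{\Phi(x)-\Phi(z+P(z))\}+G_1(x)+O_P(\delta^mL^C\varphi(z)). \tag{A.3}$$

Because $mD'>1$, we have $\delta^mL^C=o(n^{-1/2})$. Together with (A.2), this shows that the last two terms of (A.3) are $O_P(n^{-1/2}\Phi(-|z|)^{1/2+\nu/4})$.

*Step 3: proof of (i).* Let $i^*=\min(i,n+1-i)$, and suppose $i^*\ge L^6$. Put $x_\pm=z_{i,n}+P(z_{i,n})\pm L/\sqrt{i^*}$. Apply (A.3) and the inequality $\varphi(z)\ge\Phi(-|z|)/C$. On a $W$-measurable event of probability tending to one, for all such $i$,

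$$\pm\{nG(x_\pm)-i\}\ge L\sqrt{i^*}/C,\qquad \operatorname{Var}\{\mathcal N(x_\pm)\mid W\}\le Ci^*.$$

Bernstein's inequality, applied given $W$, bounds the probability that $Z_{(i)}\notin[x_-,x_+]$ by $2e^{-L^2/C}$. A union bound covers all these $i$. For the remaining $O(L^6)$ indices, use $\max_t|Z_t|\le2\sqrt L$, which holds with probability tending to one. Summing over $i$ proves (i).

*Step 4: proof of (ii).* Fix real numbers $t_j$ and put $x_j=z_j+P(z_j)+t_j/\sqrt n$. By (A.1), the oscillation of $\sqrt nG_1$ on $[z_j-\epsilon,z_j+\epsilon]$ has expectation $O(\epsilon)$. Thus (A.3) gives

$$\frac{\mathcal N(x_j)-i_j}{\sqrt n}=\frac{\mathcal N(x_j)-nG(x_j)}{\sqrt n}+\sqrt nG_1(z_j)+\varphi(z_j)t_j+o_P(1).$$

Write $d_{l,ij}=\varphi(z_i)\varphi(z_j)H_{l-1}(z_i)H_{l-1}(z_j)/l!$. Given $W$, the first term is a normalized sum of bounded independent variables. The functions $p_t$ are uniformly Lipschitz, so by the ergodic theorem its conditional covariances converge in probability to $\sum_{l\ge1}(1-\varrho^l)d_{l,ij}$. Lindeberg's theorem applies conditionally. The limit law is nonrandom, so this term is asymptotically independent of the second, which is $W$-measurable.

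By the Breuer–Major theorem and the Cramér–Wold device, the second term is asymptotically normal with covariances $\sum_{l\ge m}d_{l,ij}\sum_h\rho_W(h)^l$. For $l\ge m$,

$$1-\varrho^l+\sum_h\rho_W(h)^l=\sum_h\rho(h)^l,\qquad \sum_h\rho_W(h)^l\ge0.$$

Since $Z_{(i_j)}\le x_j$ exactly when $\mathcal N(x_j)\ge i_j$, assertion (ii) follows.

*Step 5: proof of (iii).* Now define $x_j$ by $\Phi(x_j)=\Phi(z_j+P(z_j))(1+t_j/\sqrt{i_0})$. Since $\Phi(z_j+P(z_j))/\Phi(z_j)\to1$ in probability, (A.3) gives

$$\{nG(x_j)-i_j\}/\sqrt{i_0}=2^jt_j+o_P(1).$$

Let $\bar x=\Phi^{-1}(2i_J/n)$, which exceeds every $x_j$ with probability tending to one. Two conditionally independent copies of $Z_t$ have correlation $\varrho$. Considering their sum, we obtain

$$\mathbb E\,p_t(\bar x)^2\le\Phi\big(\bar x\sqrt{2/(1+\varrho)}\big)=o(i_0/n).$$

The conditional covariances of $\{\mathcal N(x_j)-nG(x_j)\}/\sqrt{i_0}$ therefore converge in probability to $\min(2^i,2^j)$. By the conditional Lindeberg theorem, this vector converges to $(B(2^j))_j$. Inverting as in Step 4, and using the symmetry of $B$, proves (iii). Apart from Step 4, every bound depends on $\rho$ only through $D$, $K$ and $c$. $\square$

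**Lemma 1** *Let $\Lambda\ge1$, and let $F$ be twice continuously differentiable on the open ball of radius $\Lambda^{-2}$ about $\theta^*$. Suppose that its Jacobian $A$ at $\theta^*$ has full column rank, and that $\|A^+\|$ and the second derivative have norm at most $\Lambda$. Let $y=F(\theta^*)+e$. Suppose that $\widehat\theta$ lies in this ball and minimizes $|y-F|$ over a set containing the closed ball of radius $5\Lambda|e|$ about $\theta^*$. Then*

$$\widehat\theta-\theta^*=A^+e+O(\Lambda^4|e|^2).$$

**Proof.** Put $d=\widehat\theta-\theta^*$. Then

$$2|e|\ge|F(\widehat\theta)-F(\theta^*)|\ge|d|/\Lambda-\Lambda|d|^2/2\ge|d|/(2\Lambda).$$

Thus $|d|\le4\Lambda|e|$. If $e=0$ we are done; otherwise the minimum is interior. The normal equations and $|y-F(\widehat\theta)|\le|e|$ give $A'\{y-F(\widehat\theta)\}=O(\Lambda^2|e|^2)$. Moreover $y-F(\widehat\theta)=e-Ad+O(\Lambda^3|e|^2)$. Solve for $d$, using $\|(A'A)^{-1}\|\le\Lambda^2$. $\square$

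**Proof of Theorem 1.** We first show that $A$ has full rank for large $J$. Consider a direction that changes $\log q_\vartheta$ by a function $f$ in the span of the regressors in (1), and changes the polynomial by $P$. It lies in the kernel of $A$ exactly when

$$\int_a^uq_\vartheta f+q_\vartheta(u)\varphi(z)P(z),\qquad z=\Phi^{-1}(u),$$

takes the same value at every $u_j$.

Suppose that this happens for arbitrarily large $J$. Compactness of $\Theta$ and of the unit sphere then yields a parameter and a nonzero direction for which the expression is constant on $[a,b]$. Differentiating,

$$f(u)+\frac{q_\vartheta'(u)}{q_\vartheta(u)}\varphi(z)P(z)+P'(z)-zP(z)=0.$$

By analyticity, this holds on $(0,1)$. As $u\to1$, the first two terms stay bounded and $z\to\infty$. Hence the polynomial $P'-zP$ is bounded, which forces $P=0$ and then $f=0$. The regressors in (1) are linearly independent, so this is a contradiction.

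Next, $\vartheta\mapsto F(\vartheta,z)$ is injective for large $J$. If two parameters give the same value, the difference of their log quantile densities vanishes somewhere in each cell. After normalizing that difference, the same compactness argument applies.

Let $P$ now be the polynomial of Proposition 1, and put $e=Y-F(\vartheta,z+P(z))$. With probability tending to one, $Y=F(\vartheta,(Z_{(i_j)})_j)$, and therefore

$$e=\partial_xF(\vartheta,z)\{Z_{(i_j)}-z_j-P(z_j)\}_j+o_P(n^{-1/2}).$$

Since $\delta=o(n^{-D/4})$, the pair $(\vartheta,P)$ is feasible with probability tending to one, and so is a ball about it of radius $n^{-D/4}/2$. Minimality gives $F(\widehat\vartheta,z)-F(\vartheta,z)=o_P(1)$, so $\widehat\vartheta$ is consistent. Lemma 1, with $\Lambda$ constant, yields

$$\widehat\alpha_F-\alpha=\sum_jg_j\{Z_{(i_j)}-z_j-P(z_j)\}+o_P(n^{-1/2}).$$

The columns of $A$ corresponding to the polynomial are $\partial_xF\,(z_j^l)_j$ for $l\le m-2$. The first row of $A^+$ annihilates them, so $g$ annihilates all polynomials of degree at most $m-2$. Proposition 1(ii) now gives the stated limit.

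Finally, $g\ne0$ because $\partial_xF$ is onto. Hence $\sum_jg_jH_{l-1}(z_j)\neq0$ for some $l\ge m$, and $V>0$. $\square$

For the next lemma, write the polynomial of Proposition 1 as

$$z+P(z)=\mu^*+\sigma^*\Big\{z+\sum_{l=2}^{m'}\psi_lH_l(z)\Big\}.$$

The coefficient bounds give $\mu^*=O_P(\delta)$, $\sigma^*-1=O_P(\delta^2)$ and $\psi_l=O_P(\delta^3)$.

**Lemma 2** *Uniformly under $G_1$–$G_3$, the differences $\widehat\psi_l-\psi_l$ and $\varsigma\widehat\tau_1-\sigma^*$ are $O_P(L^Cn^{-1/2})$. Moreover,*

$$\mu^*=O_P(n^{-D/2}),\qquad \sigma^*-1=O_P(n^{-D}+L^Cn^{-1/2}).$$

**Proof.** The $X_t$ and $Z_t$ have the same ranks. Put $r_t=Z_t-\widehat Z_t-P(\widehat Z_t)$. By Proposition 1(i), $n^{-1}\sum|r_t|=O_P(Ln^{-1/2})$. The variables $Z_t$, $\widehat Z_t$ and $r_t$ are uniformly $O_P(\sqrt L)$.

Let $U_t=\Delta^2Z_t/\varsigma$, noting that $6c\le\varsigma^2\le16$. At $\tau^*=(\sigma^*/\varsigma)(1,\psi_2,\dots,\psi_{m'})$, the argument of $H_{l+1}$ in $E_l$ equals $U_t-\Delta^2r_t/\varsigma$. Hence

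$$E_l(\tau^*)=\frac1n\sum_tH_{l+1}(U_t)+O_P(L^Cn^{-1/2}).$$

The correlations of $U$ are bounded linear combinations of increments of $\rho$, so they are square summable by $G_3$. Thus $E(\tau^*)=O_P(L^Cn^{-1/2})$.

By Wick's formula and $G_1$, the average of any fixed polynomial in $(Z_{t-1},Z_t,Z_{t+1})$ has variance $O(n^{-D})$. Replacing $\widehat Z_t$ by $Z_t$ in such an average costs $O_P(\delta L^C)$. It follows that $\widehat\varsigma-\varsigma=O_P(\delta L^C)$ and that

$$\frac{\partial E_l}{\partial\tau_i}(\tau^*)=(l+1)\,\mathbb E\{H_l(U_t)\Delta^2H_i(Z_t)\}+o_P(1)=1_{\{l=i\}}\,2(l+1)!\,(a_1^l-a_0^l)+o_P(1).$$

Here

$$a_0=\operatorname{Corr}(U_t,Z_t)=\frac{2\rho(1)-2}\varsigma,\qquad a_1=\operatorname{Corr}(U_t,Z_{t\pm1})=\frac{1-2\rho(1)+\rho(2)}\varsigma.$$

We have $a_1-a_0=\varsigma/2$ and $-(a_1+a_0)=\{1-\rho(2)\}/\varsigma\ge c/\varsigma$. Therefore $|a_0|-|a_1|$ is bounded away from zero, and the inverse Jacobian is $O_P(1)$.

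The second derivatives of $E$ are $O_P(L^C)$. The center of the ball in Section 3.2 is within $O_P(\delta L^C)=o_P(n^{-D/4})$ of $\tau^*$. Lemma 1 with $y=0$ gives $\widehat\tau-\tau^*=O_P(L^Cn^{-1/2})$, which proves the first assertion.

For the second, note that $n^{-1}\sum_i z_{i,n}^l=\mathbb EZ_1^l+O(L^C/n)$, by comparison of a piecewise monotone sum with its integral. Proposition 1(i) then gives, with errors $O_P(L^Cn^{-1/2})$,

$$\bar Z\approx\mu^*,\qquad \frac1n\sum_tZ_t^2\approx\mu^{*2}+\sigma^{*2}\Big(1+\sum_l l!\,\psi_l^2\Big).$$

The left sides have means $0$ and $1$, and variances $O(n^{-D})$ and $O(n^{-2D}+L/n)$. Since $D<1$ and $\delta^6\le n^{-D}$, the claims follow. $\square$

The logarithmic exponents in both the upper and lower bounds come from the next calculation. Let

$$R(y)=\Phi(-y)/\varphi(y),\qquad w(y)=-\log\Phi(-y),$$

so that $w'=1/R$.

**Lemma 3** *Let $(k,\kappa)$ be $(0,0)$, $(1,1)$ or $(2,3)$, and let $y_0\to\infty$. Define $\xi=(w+c_0)R$, choosing $c_0$ so that $\xi^{(k)}(y_0)=0$. Then $c_0=O(y_0^2)$ and*

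$$\xi^{(k+1)}(y)=\{k!+o(1)\}\,y_0^{k-2\kappa}\qquad\text{when } y/y_0\to1.$$

*The same derivative is $O(y_0^{k-2\kappa})$ uniformly for $y_0/2\le y\le Cy_0$. When $k=2$, we also have $\xi'(y_0)\to1/2$.*

**Proof.** The representation $R(y)=\int_0^\infty e^{-ty-t^2/2}dt$ shows that $R^{(k)}\ne0$, and that the expansion $R=y^{-1}-y^{-3}+\cdots$ may be differentiated term by term. Since $w=y^2/2+\log\sqrt{2\pi}-\log R$,

$$\xi(y)=\frac y2+\frac{\log y+c_1}{y}+\mathcal E(y),\qquad \mathcal E^{(l)}(y)=O\{(|c_1|+\log y)y^{-3-l}\},$$

where $c_1=c_0+\log\sqrt{2\pi}-1/2$. We consider the three cases in turn.

For $k=0$, the constraint gives $c_1\sim-y_0^2/2$, so $\xi'(y)=1/2+y_0^2/(2y^2)+o(1)$.

For $k=1$, it gives $c_1\sim y_0^2/2$, so $\xi''(y)\sim y_0^2/y^3$.

For $k=2$, the second and third derivatives of the middle term are

$$\frac{2(\log y+c_1)-3}{y^3}\qquad\text{and}\qquad\frac{11-6(\log y+c_1)}{y^4}.$$

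The constraint gives $\log y_0+c_1\to3/2$. Hence $\xi'''(y)=\{2-6\log(y/y_0)+o(1)\}/y^4$ and $\xi'(y_0)\to1/2$. $\square$

**Proof of Theorem 2.** We work along an arbitrary sequence in $\mathcal P$ for which $\alpha$ converges; this gives the uniformity. Put $y_j=-z_j$ and $u_j=i_j/(n+1)$. Then

$$y_0^2\sim2\log(n/i_0)\asymp L,\qquad y_j-y_0=\{-j\log2+o(1)\}/y_0. \tag{A.4}$$

*Step 1: the design.* Let $A_0$ be the Jacobian of (3) in the fitted parameters, evaluated at the true $\alpha$, $\mu=0$, $\sigma=1$ and $\zeta=z$. The four possible columns are

$$A_\alpha=\mathcal Tw-1/\gamma,\qquad A_{\theta}=-1,\qquad A_\mu=-\gamma\mathcal T(1/R),\qquad A_\sigma=\gamma\mathcal T(y/R),$$

with all functions evaluated at $y_0,\dots,y_J$. The operator $\mathcal T$ preserves the degree and the leading coefficient of a polynomial in $j$.

The nuisance columns span the image, under $f\mapsto\mathcal T(f/R)$, of the space generated by $R$ and the polynomials in $y$ of degree less than $k$. As a basis for this space take $(y-y_0)^l$ for $l<k$, together with $R$ minus its Taylor polynomial of degree $k-1$ at $y_0$. For $k=0$, nothing is subtracted.

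We have $R^{(k)}(y)\sim(-1)^kk!\,y^{-k-1}$. By (A.4), after multiplication by nonzero constants and powers of $y_0$, the images of these basis functions converge to $\mathcal T1,\mathcal Tj,\dots,\mathcal Tj^k$.

Modulo the nuisance columns, $A_\alpha$ is the image of $\xi$ minus its Taylor polynomial of degree $k-1$. By Lemma 3 and (A.4), that image is

$$y_0^{-2\kappa}\Big\{\frac{(-\log2)^{k+1}}{k+1}\,\mathcal Tj^{k+1}+o(1)\Big\}.$$

The limiting vectors are linearly independent because $J\ge4$. The change of basis is triangular, with entries and inverse entries $O(L^C)$. Hence $\|A_0^+\|=O(L^C)$.

The first row $g'$ of $A_0^+$ is the residual of $A_\alpha$ on the other columns, divided by its squared norm. Therefore

$$g=y_0^{2\kappa}\Big\{\frac{k+1}{(-\log2)^{k+1}}\,\frac{\pi_{k+1}}{|\pi_{k+1}|^2}+o(1)\Big\}. \tag{A.5}$$

*Step 2: the errors.* Let $\theta^*$ consist of the true $\alpha$ and $\theta_0$, together with those of $\mu^*,\sigma^*$ that are fitted. Put $e=Y-F(\theta^*)$. By (2),

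$$Y_j=-\theta_0+\log\int_{\Phi(Z_{(i_{j-1})})}^{\Phi(Z_{(i_j)})}u^{-\alpha}\,du+O_P(u_0^\beta).$$

Expand in the logarithms of the endpoints. Proposition 1(iii) and Lemma 2 give

$$e=-\gamma\,i_0^{-1/2}\,\mathcal TN^{(n)}+e^\circ+O_P(u_0^\beta)+o_P(i_0^{-1/2}). \tag{A.6}$$

The term $e^\circ$ accounts for the unfitted parameters. It equals $\mu^*A_\mu+(\sigma^*-1)A_\sigma$ for $k=0$, equals $(\sigma^*-1)A_\sigma$ for $k=1$, and vanishes for $k=2$.

In each regime, Lemma 2 shows that the unfitted deviations are $O_P(n^{-s})$. Linearizing them thus costs $O_P(\delta L^Cn^{-s})$. Replacing $\psi$ by $\widehat\psi$ costs $O_P(L^Cn^{-1/2})$. Both errors are included in the last term of (A.6). In particular, $|e|=O_P(n^{-s+o(1)})$.

*Step 3: linearization.* Uniformly over the constraint set, $F_j$ equals a term free of $j$, minus $(\alpha-1)j\log2$, plus $O_P(n^{-D/4}L^C)$. Minimality gives $|F(\widehat\theta)-F(\theta^*)|\le2|e|$. Comparing first the slopes and then the intercepts, we obtain $\widehat\theta-\theta^*=O_P(n^{-\epsilon})$ for some $\epsilon>0$.

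Near $\theta^*$, the derivatives of $F$ of orders one and two are $O_P(L^C)$. The Jacobian at $\theta^*$ is $A_0+O_P(\delta L^C)$. If $k\ge1$, then $D<2s$, so $L^C|e|=o_P(n^{-D/4})$ and the constraints on $\mu$ and $\sigma$ leave the room required in Lemma 1. That lemma, with $\Lambda=L^C$, gives

$$\widehat\alpha_S-\alpha=g'e+o_P(i_0^{-1/2}). \tag{A.7}$$

It remains to bound $g'e^\circ$. Direct differentiation gives

$$\frac{d(1/R)}{dw}=\frac1R-y=\frac1y+O(y^{-3}),\qquad \frac{d(y/R)}{dw}=2+O(y^{-2}).$$

Since $g'1=0$ and $g'\mathcal Tw=1$, it follows from (A.5) that

$$g'A_\mu\sim-\gamma/y_0\quad(k=0),\qquad g'A_\sigma=O(1)\quad(k\le1). \tag{A.8}$$

For $k=0$, we have $D\ge2s$, and Lemma 2 gives $g'e^\circ=o_P(n^{-s})$. For $k=1$, we have $D\ge s$, and $g'e^\circ=O_P(n^{-s})$. In every case, therefore, $g'e^\circ=o_P(L^\kappa i_0^{-1/2})$.

Now combine (A.4)–(A.7). The quantity $\sqrt{i_0}\,u_0^\beta$ is bounded in (a) and tends to zero in (b), which proves both parts. In (c), the value assigned to $\sigma$ differs from $\sigma^*$ by $O_P(L^Cn^{-1/2})$, by Lemma 2. The proof for $k=1$ then applies with $e^\circ=0$. $\square$

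**Proof of Theorem 3.** Let $\rho_0$ have a spectral density $f_0(\lambda)\ge|\lambda|^{D-1}/C$. For the first assertion, also require that it satisfy $G_1$–$G_3$ with a smaller $K$ and a larger $c$. A mixture of white noise with a small multiple of fractionally integrated noise has these properties. For the second assertion, let $\rho_0$ be the given correlation function, and replace $k$ and $\kappa$ by $\min(k,1)$ and $\min(\kappa,1)$.

We construct two members of $\mathcal P$ whose exponents differ by a multiple of $n^{-s}L^\kappa$, and whose sampling distributions are within $1/2$ in total variation.

*Step 1: the marginals.* Take $\alpha=\alpha_-$ and $Q_0(u)=-u^{-\gamma}/\gamma$. For a small constant $\epsilon>0$, put

$$u_0=n^{-1/(2\beta+1)},\qquad y_0=-\Phi^{-1}(u_0),\qquad d=\epsilon n^{-s}y_0^{2\kappa}.$$

With $c_0$ and $\xi$ from Lemma 3, define $\Psi$ on $[0,\infty)$ by

$$w(\Psi(y))=w(y)+d\{w(y)+c_0\}.$$

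If $u=\Phi(-y)$, then $Q_0(\Phi(-\Psi(y)))$ is a constant multiple of $u^{-\gamma(1+d)}$. It is thus an exact power law with exponent $\alpha+\gamma d$. On $[0,2\sqrt L]$, Taylor's formula gives

$$\Psi=y+d\xi+O(d^2L^C),\qquad \Psi'=1+d\xi'+O(d^2L^C).$$

Let $\Psi_0(y)=\mu+\sigma y$ be the affine function that agrees with $\Psi$ at $y_0$, with $\sigma=1$ if $k\le1$ and $\sigma=\Psi'(y_0)$ if $k=2$. For $k=0$ it is the identity, since $w(y_0)+c_0=0$. In all cases $|\mu|\le dL^C$, and for $k=2$ Lemma 3 gives $\sigma^2-1\sim d$.

Let $\Psi_1=\Psi_0$ on $(-\infty,y_0]$ and $\Psi_1=\Psi$ on $[y_0,\infty)$. Define $Q_1$ by

$$Q_1(\Phi(-y))=Q_0(\Phi(-\Psi_1(y))).$$

Put $v=\Psi-\Psi_0$ and $w_0=w(y_0)$. On $[y_0/2,2\sqrt L]$ we have $|y-y_0|\le C|w(y)-w_0|/y_0$. Lemma 3 and $v(y_0)=0$ therefore give, on this interval,

$$|v'(y)|+y_0|v(y)|\le C\epsilon n^{-s}\{1+|w(y)-w_0|\}^3, \tag{A.9}$$

for large $n$, with $C$ independent of $\epsilon$. On $[0,y_0/2]$ we have $|v|+|v'|\le dL^C$.

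We check that $Q_1$ satisfies (2) with exponent $\alpha+\gamma d$. For $u<u_0$ it is an exact power law, so $\omega=0$. For $u_0<u\le1/2$ and $y=-\Phi^{-1}(u)$,

$$\omega(u)=\chi(\Psi(y))-\chi(\Psi_0(y))+\log\{\Psi'(y)/\sigma\},$$

where $\chi(y)=\log\{\Phi(-y)^{-\alpha}\varphi(y)\}$ satisfies $|\chi'(y)|\le C(1+|y|)$.

If $y\ge y_0/2$, then (A.9) and $n^{-s}=u_0^\beta$ give

$$|\omega(u)|\le C\epsilon u_0^\beta\{1+\log(u/u_0)\}^3\le C\epsilon u^\beta.$$

If $y<y_0/2$, then $u\ge u_0^{1/3}$ for large $n$, and $|\omega(u)|\le dL^C=o(u^\beta)$. So (2) holds when $\epsilon$ is small.

*Step 2: the correlations.* If $k\le1$, take $\rho_1=\rho_0$. If $k=2$, put $t=\sigma^2-1>0$ and

$$\rho_1=\frac{\rho_0+t\rho_*}{1+t},\qquad \rho_*(h)=\frac{\sin(h/n)}{h/n}.$$

The spectral measure of $\rho_*$ is uniform on $[-1/n,1/n]$. We have $|\rho_*(h)|\le(n/h)^D$, and the squared increments of $\rho_*$ sum to $O(1/n)$ by Parseval's identity. Since $D<s$, we also have $tn^D\to0$. Thus $\rho_1$ satisfies $G_1$–$G_3$ for large $n$.

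Let $\Sigma_0,\Sigma_1,\Sigma_*$ be the corresponding $n\times n$ matrices. For $x\in\mathbb C^n$, write $\widehat x(\lambda)=\sum_jx_je^{-ij\lambda}$. Parseval's identity and completion of the square give

$$x^*\Sigma_0^{-1}x=\sup_{x_1}\{2\operatorname{Re}x_1^*x-x_1^*\Sigma_0x_1\}\le\frac1{4\pi^2}\int_{-\pi}^\pi\frac{|\widehat x|^2}{f_0}.$$

For $x_j=e^{ij\lambda'}$ with $|\lambda'|\le1/n$, the right side is at most

$$C\int_{-\pi}^\pi\min(n,|\lambda|^{-1})^2|\lambda|^{1-D}d\lambda\le Cn^D.$$

Taking $\lambda'=0$, and then averaging over $\lambda'$, we find that $\mathbf 1'\Sigma_0^{-1}\mathbf 1$ and $\operatorname{tr}(\Sigma_0^{-1}\Sigma_*)$ are $O(n^D)$. Since $\sigma^2\Sigma_1=\Sigma_0+t\Sigma_*$, with $t=0$ when $k\le1$, the Kullback–Leibler divergence satisfies

$$\operatorname{KL}\{N(\mu\mathbf 1,\sigma^2\Sigma_1)\,\|\,N(0,\Sigma_0)\}\le Cn^D(\mu^2+t)\to0. \tag{A.10}$$

Indeed, the bound is zero for $k=0$. It is $n^{D-2s+o(1)}$ for $k=1$, where $D<2s$, and $n^{D-s+o(1)}$ for $k=2$, where $D<s$.

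*Step 3: comparison of the samples.* Apply the inverse of $y\mapsto Q_0(\Phi(-y))$ to each observation. Under $(Q_0,\rho_0)$, the result has law $N(0,\Sigma_0)$. Under $(Q_1,\rho_1)$, it is $(\Psi_1(U_j))_{j\le n}$ with $U\sim N(0,\Sigma_1)$.

Let $\bar v$ be the continuous function that is zero below $y_0$, equals $v/\sigma$ on $[y_0,2\sqrt L]$, and is constant thereafter. With probability tending to one,

$$\Psi_1(U_j)=\Psi_0(U_j+\bar v(U_j))\qquad\text{for all } j.$$

By (A.9), $|\bar v'|\le1/2$ for large $n$. Since $w(U_1)$ is standard exponential,

$$\mathbb E\{\bar v'(U_1)^2+\bar v(U_1)^2\}\le C\epsilon^2n^{-2s}u_0=C\epsilon^2/n.$$

Write $\mathbf v=(\bar v(U_j))_j$. Gaussian integration by parts gives $\mathbb E\,\mathbf v^{\top}\Sigma_1^{-1}U=n\,\mathbb E\bar v'(U_1)$. The change of variables formula and $\Sigma_1\ge cI$ then yield

$$\operatorname{KL}(U+\mathbf v\,\|\,U)=n\,\mathbb E\{\bar v'(U_1)-\log(1+\bar v'(U_1))\}+\tfrac12\mathbb E\,\mathbf v^{\top}\Sigma_1^{-1}\mathbf v\le C\epsilon^2.$$

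By Pinsker's inequality, (A.10) and the triangle inequality, the two sampling distributions are within $C\epsilon+o(1)$ in total variation. Choose $\epsilon$ so that this is eventually at most $1/2$.

The two exponents differ by $\gamma d\asymp n^{-s}L^\kappa$. Any estimator must therefore err by at least $\gamma d/2$, with probability at least $1/4$, under one of the two distributions. When $k\le1$ they share the correlation function $\rho_0$, which proves the second assertion as well. $\square$
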